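# The number of examples needed to learn iterated dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret proved that simple $K$-star Categorial Dependency Grammars (CDG) are learnable in the limit from dependency structures. Their condition has two clauses. The first bounds the explicit repetitions of a dependency, and the second keeps a dependency apart from its iterated form. We ask how many structures are needed to identify a grammar, and what each clause contributes. For grammars with a bounded number of types per word, the two clauses turn out to do different jobs. On projective grammars the second is decisive: the number of structures is linear with it and exponential without it. With discontinuous dependencies the first is decisive: the number is exponential with it, and without it has a computable but no primitive recursive bound. The lower bounds hold for every learner. In particular, not knowing $K$ costs little on projective grammars, for which we give a polynomial time algorithm, but it forces Ackermann many examples on some rigid simple 2-star grammars.

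**Keywords** Grammatical inference · Dependency grammar · Iterated types · Characteristic samples · Vector addition systems

## 1 Introduction

This paper is about the size of the treebanks from which a dependency grammar can be inferred exactly.

### 1.1 Iterated dependencies

In a CDG, the type of a word lists its local dependents. An argument $x$ requires one dependent, and an iterated argument $x^*$ allows any number. A type also carries valencies, which are paired across the sentence to form discontinuous dependencies (Dekhtyar et al. 2015).

A dependency structure (DS) does not show which dependents come from iterated arguments, and the class of all CDG is not learnable from DS. Learnability is restored if $K$ repetitions may be taken as evidence of iteration (Béchet et al. 2010). Béchet and Foret (2016, 2021) give a syntactic criterion for this, the *simple $K$-star* condition. It concerns each segment of a type made of a name $x$ and of iterated arguments, and has two clauses:

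1. the segment has fewer than $K$ occurrences of $x$;
2. the segment does not contain both $x$ and $x^*$.

We call a grammar *$K$-bounded* if it satisfies the first clause and *separated* if it satisfies the second. The separated grammars are thus those that are simple $K$-star for some $K$.

Given $K$, the algorithm $\mathbf{TGE}^{(K)}$ of these papers learns the simple $K$-star grammars. They do not estimate how many examples it needs, nor what is lost when one clause is dropped. We refer to Béchet and Foret (2021) as BF.

### 1.2 Sample size in grammatical inference

Identification in the limit (Gold 1967) puts no bound on the data. The usual measure is a *characteristic sample*, a set of examples whose presence guarantees a correct answer (de la Higuera 1997). For positive data, such a sample must be a tell-tale in the sense of Angluin (1980); see also Mousawi and Zilles (2025). We count the structures in the sample and ignore their lengths. Our lower bounds therefore do not come from the familiar fact that a small grammar may have only long sentences.

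The closest lower bound we know is that of Bex et al. (2010, Theorem 3.2). They show that deterministic regular expressions can need exponentially many examples, by removing one word at a time from a target language. We follow this plan, but their expressions use nested unions and a growing alphabet, whereas a CDG type has no union. Kuriyama (2026) gives an exponential bound for classes of multiple context-free languages.

On the positive side, small samples for bounded unions of patterns come from pigeonhole arguments (Arimura et al. 1994; Sato et al. 1998), and we use an argument of this kind in Sect. 4.2. Bounding the number of types per word is classical for categorial grammars (Kanazawa 1998). It was applied to CDG without iteration by Béchet et al. (2004).

### 1.3 Main results of the paper

The *cost* of a learner is the number of structures it needs, in the worst case, for targets of size at most $n$ (Definition 3).

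**Theorem 1** *Fix $k\ge2$ and $K\ge2$. For each class of $k$-valued CDG in Table 1, some algorithm learns the class from DS within the stated upper bound on the cost, and every learner of the class obeys the stated lower bound.*

**Table 1** Number of dependency structures needed

| Condition on types | Projective grammars | Discontinuous dependencies allowed |
|---|---|---|
| $K$-bounded and separated | $\Theta(n)$ | $2^{\Theta(n)}$ |
| Separated | $\Theta(n)$ | computable bound, no primitive recursive bound |
| $K$-bounded | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| None | between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ | computable bound, no primitive recursive bound |

The first row is attained by $\mathbf{TGE}^{(K)}$, which is thus optimal in this sense. The second row gives the price of not knowing $K$. The lower bounds of the last column hold even for rigid grammars. The upper bound of the last row includes the learnability of $k$-valued CDG from labelled DS, raised in Sect. 3.5 of BF.

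### 1.4 Organization of the paper

Section 2 fixes the notation. Section 3 proves the lower bounds. Section 4 gives the algorithms and completes the proof of Theorem 1. Section 5 lists what remains open.

## 2 Background

### 2.1 Categorial dependency grammars

We use CDG and their DS-languages $\Delta(G)$ as in Definitions 2–5 of BF. A type has a head, left and right arguments, and a *potential*, which is a string of polarized valencies. An argument is a local name, a starred local name or an anchor.

The rules $\mathbf L$, $\mathbf I$ and $\mathbf\Omega$ attach the dependents described by the arguments. The rule $\mathbf D$ pairs dual valencies like brackets, independently for each name and orientation. For example, $\nearrow\!\mathsf p$ opens a bracket and $\searrow\!\mathsf p$ closes it.

By Lemma 29 of BF, we may discard the types that would pair two valencies of the same word, and then regard potentials as multisets. A typed sentence is accepted exactly when its types without potentials reduce to $S$ and its potentials form a balanced string (BF, Theorem 1). Parallel arcs are counted with multiplicity, so that potentials can be read off a DS, as the vicinities of BF require.

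A grammar is *projective* if all its potentials are empty. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if it is 1-valued. We write $G\equiv_s H$ for $\Delta(G)=\Delta(H)$.

**Definition 1** (Entries and vicinities) An *entry* $t$ is a word with one of its types, written
$$w\mapsto h\langle\alpha\rangle^P .$$
Here $h$ is the head, $P$ the potential and $\alpha$ the list of arguments in sentence order. The left and right copies of a name count as different symbols. The size of $t$ is $|t|=1+|\alpha|+|P|$. A grammar is a finite set of entries, and its size is the sum of their sizes.

The list $\alpha$ is a regular expression with language $L(\alpha)$. The *instances* of $t$ are the entries $w\mapsto h\langle z\rangle^P$ with $z\in L(\alpha)$. They form the set $I(t)$, and $I(G)=\bigcup_{t\in G}I(t)$.

The *vicinity* of a word occurrence in a DS is the star-free entry that records its head, its local and anchor dependents, and its valencies (BF, Definition 27). We write $V(D)$, $V(\Sigma)$ and $V(G)$ for the sets of vicinities in a structure $D$, in a sample $\Sigma$ and in $\Delta(G)$.

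In our examples all arguments are on the right, so $h\langle x_1\cdots x_m\rangle$ stands for $[h/x_m/\cdots/x_1]$. The next lemma is implicit in BF.

**Lemma 1** *Let $D\in\Delta(G)$ and let $H$ be a CDG. Then $D\in\Delta(H)$ iff $V(D)\subseteq I(H)$. Hence $\Delta(G)\subseteq\Delta(H)$ iff $V(G)\subseteq I(H)$.*

*Proof* The sequences of dependents that $\mathbf L$, $\mathbf I$ and $\mathbf\Omega$ can attach to a word with argument list $\alpha$ are those of $L(\alpha)$. Each valency of the word gives one end of a discontinuous arc. So each vicinity is an instance of the entry used for it.

Conversely, give each word occurrence of $D$ an entry of $H$ that has its vicinity as an instance. The local and anchor arcs of $D$ can then be built from the leaves upward. The potentials are the same as in the proof of $D$ in $G$, so $\mathbf D$ builds the same discontinuous arcs. □

### 2.2 The two clauses

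**Definition 2** (Width and separation) Erase the starred symbols of an entry. Its *width* is the largest number of consecutive equal local names in the remaining argument list, or 0 if there is no local name. The entry is *$K$-bounded* if its width is less than $K$. It is *separated* if it has no occurrences of $x$ and $x^*$, in either order, with only starred symbols between them. A grammar has one of these properties if all its entries do.

These are clauses (1) and (2) of Definition 33 of BF.

**Example 1** The type $S\langle a^*ba^*\rangle$ is simple 2-star. The type $S\langle ab^*ab^*a\rangle$ is separated and has width 3. The type $S\langle ab^*a^*\rangle$ has width 1 and is not separated.

Every class in Table 1 is closed under deleting entries and deleting starred symbols.

### 2.3 Characteristic samples

A learner maps finite sequences of DS to grammars. It *learns* a class if, on every training sequence for a grammar $G$ of the class, it stabilizes on a grammar strongly equivalent to $G$. Its hypotheses need not belong to the class.

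**Definition 3** (Cost) A finite set $T\subseteq\Delta(G)$ is *characteristic* for $G$ and a learner if the learner returns a grammar $H\equiv_s G$ on every finite sequence over $\Delta(G)$ that contains all of $T$. The *cost* of the learner at $n$ is the least $N$ such that every grammar of the class of size at most $n$ has a characteristic set with at most $N$ elements. It is infinite if there is no such $N$.

All our lower bounds use Angluin's tell-tale argument.

**Lemma 2** *Suppose that a learner learns a class containing $G$ and $H$, with $\Delta(H)\subsetneq\Delta(G)$. Then every characteristic set for $G$ meets $\Delta(G)\setminus\Delta(H)$.*

*Proof* Otherwise some training sequence for $H$ begins with the characteristic set. From that point on, every hypothesis is strongly equivalent to $G$, so $H$ is not learned. □

For instance, the grammar that gives the type $S$ to each of $n$ words needs all its $n$ structures. This is the linear lower bound in Table 1.

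## 3 Lower bounds

### 3.1 An argument list that avoids one bit string

Fix $m\ge1$ and the local names $0,1,a,b$. A *piece* is a word of $(0^+\cup1^+)a^+b^+$. For $y\in\{0,1\}^m$, let $Z_y$ be the set of products of $m$ pieces in which the $i$-th piece begins with $y_i$. The $2^m$ sets $Z_y$ are nonempty and pairwise disjoint.

With $\bar y_i=1-y_i$, define
$$U=0^*1^*a^*b^*,\qquad E_i=\bar y_i^{\,*}a^*b^*,$$
$$\gamma=U^{2m-1},\qquad \sigma_y=E_1\,U\,E_2\,U\cdots U\,E_m .$$
Clearly $L(\sigma_y)\subseteq L(\gamma)$, and $L(\gamma)$ contains every product of at most $m$ pieces.

**Lemma 3** *A product of at most $m$ pieces belongs to $L(\sigma_y)$ iff it does not belong to $Z_y$.*

*Proof* Fewer than $m$ pieces are matched by the $m-1$ copies of $U$. If there are $m$ pieces and the $i$-th begins with $\bar y_i$, match it by $E_i$ and match the others by the copies of $U$.

Suppose now that a word of $Z_y$ is matched. Number the factors $E_1,U,E_2,\dots,E_m$ from 1 to $2m-1$, and let $p_i$ be the factor that receives the first letter of the $i$-th piece. Inside one factor no digit can follow an $a$, so $p_1<p_2<\dots<p_m$. Also $p_i\ne2i-1$, because $y_i$ does not occur in $E_i$. By induction $p_i\ge2i$, which is impossible for $i=m$. □

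### 3.2 Projective grammars that are not separated

The sets $L(\gamma)\setminus L(\sigma_y)$ overlap, since they contain words other than those of $Z_y$. We shall cover all these other words by one additional type. This is possible because, in a fixed context, one type can act as a union. The padding idea comes from the hardness proofs for inclusion of Miklau and Suciu (2004) and Martens et al. (2009).

Let $\varphi_1,\dots,\varphi_q$ be argument lists over $\{0,1,a,b\}$, and let $c,d,e$ be new names. Let $\mu_j$ be $\varphi_j$ with its starred symbols erased. Put $\pi=c\mu_1d\cdots c\mu_qd$, and let $\hat\pi$ be $\pi$ with a star on every letter. Define
$$\theta=\hat\pi\,(c\,e^*\varphi_1\,d)\,\hat\pi\,(c\,e^*\varphi_2\,d)\,\hat\pi\cdots(c\,e^*\varphi_q\,d)\,\hat\pi .$$

**Lemma 4** *For $z\in\{0,1,a,b\}^*$, the word $\pi\,cezd\,\pi$ belongs to $L(\theta)$ iff $z\in L(\varphi_j)$ for some $j$.*

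*Proof* In a match, the only letter $e$ goes to one of the groups $c\,e^*\varphi_j\,d$. This group matches a factor $cez'd$ with $z'\in L(\varphi_j)$. Neither $z$ nor $z'$ contains $d$, so $z'=z$.

Conversely, let $z\in L(\varphi_j)$, and match $cezd$ by the $j$-th group. For $i<j$, let the $i$-th group match $c\mu_id$ in the left copy of $\pi$. For $i>j$, let it match $c\mu_id$ in the right copy. There remain a suffix of the left copy and a prefix of the right copy. They are matched by the two lists $\hat\pi$ next to the $j$-th group. □

**Theorem 2** *For every $m$ there is a projective, 2-valued, 2-bounded grammar with eight words and size $O(m)$ for which every learner of this class needs at least $2^m$ structures.*

*Proof* Take for the $\varphi_j$ the following thirteen lists:

- $a\gamma$, $b\gamma$, $\gamma0$, $\gamma1$ and $\gamma a$;
- $\gamma f\gamma$ for $f\in\{01,\,10,\,0b,\,1b,\,a0,\,a1,\,ba\}$;
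- $(0^*1^*aa^*bb^*)^{m+1}\gamma$.

A nonempty word is a product of pieces iff it begins with a digit, ends with $b$ and has none of the seven factors $f$. Moreover $L(\gamma)$ is closed under taking factors. So a word of $L(\gamma)$ matches none of the first twelve lists iff it is a product of pieces. Such a word matches the last list iff it has more than $m$ pieces. By Lemma 3,
$$L(\gamma)\setminus\Big(L(\sigma_y)\cup\bigcup_jL(\varphi_j)\Big)=Z_y .\tag{1}$$

Let $G$ have the entries $x\mapsto x\langle\,\rangle$ for $x\in\{0,1,a,b,c,d,e\}$, together with
$$r\mapsto S\langle\theta\rangle,\qquad r\mapsto S\langle\pi\,ce\,\gamma\,d\,\pi\rangle .$$
Let $H_y$ be obtained by replacing $\gamma$ with $\sigma_y$ in the last entry. All these grammars have size $O(m)$. Erasing the starred symbols from the entries of $r$ leaves $\pi$ and $\pi\,ced\,\pi$, in which no two consecutive letters are equal. So the grammars are 2-bounded.

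Their structures are flat trees with root $r$, and $\Delta(H_y)\subseteq\Delta(G)$. By Lemma 4 and (1), the difference consists of the trees whose dependents spell $\pi\,cezd\,\pi$ with $z\in Z_y$. These $2^m$ differences are nonempty and disjoint, and Lemma 2 applies to each. □

### 3.3 Simple 2-star grammars with discontinuous dependencies

Valencies can exclude the unwanted words directly. No second type is then needed.

**Theorem 3** *For every $m$ there is a rigid simple 2-star grammar with six words, four valency names and size $O(m)$ for which every learner of the rigid simple 2-star grammars needs $2^m$ structures.*

*Proof* Let $G$ be the grammar
$$
\begin{aligned}
r&\mapsto S\langle\gamma e\rangle^{(\nearrow\mathsf o)^m\,\nearrow\mathsf p}, &
x&\mapsto x\langle\,\rangle^{\searrow\mathsf p\,\nearrow\mathsf q}\quad(x=0,1),\\
a&\mapsto a\langle\,\rangle^{\searrow\mathsf q\,\nearrow\mathsf s}, &
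b&\mapsto b\langle\,\rangle^{\searrow\mathsf s\,\searrow\mathsf o\,\nearrow\mathsf p},\qquad e\mapsto e\langle\,\rangle^{\searrow\mathsf p}.
\end{aligned}
$$
Its sentences have the form $rze$. After $r$ and after each letter of $z$, exactly one bracket among $\mathsf p,\mathsf q,\mathsf s$ is open. These brackets are therefore balanced iff $z\in(\{0,1\}ab)^*$. The brackets $\mathsf o$ are balanced iff $z$ has $m$ letters $b$. So $\Delta(G)$ consists of one structure $D_y$ for each sentence $r\,y_1ab\cdots y_mab\,e$.

Replacing $\gamma$ by $\sigma_y$ gives a grammar that generates $\Delta(G)\setminus\{D_y\}$, by Lemma 3. All these grammars are rigid and simple 2-star, and Lemma 2 applies. □

In Theorems 2 and 3 the competing grammars are no larger than the target. Telling the learner a bound on the size of the target would not help.

### 3.4 Discontinuous dependencies when K is unknown

Valencies behave like counters without zero tests (Dekhtyar et al. 2015). A *counter system* has finitely many states, one initial and one final, and finitely many counters that start at zero and must stay nonnegative. Each transition increments one counter, decrements one counter or leaves them unchanged.

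Let $A_1(m)=2m$, and let $A_{i+1}(m)$ be the $m$-th iterate of $A_i$ at 1. The Ackermann function $m\mapsto A_m(m)$ has no primitive recursive upper bound. We use the following result, which belongs to the work on Petri net reachability of Czerwiński and Orlikowski (2021), Leroux (2021) and Lasota (2022).

**Fact 1** (Lasota 2022, Theorem 8 with Definition 4 and Claim 7) *For $i,m\ge1$, put $B=4A_i(m)$. There is a counter system of size polynomial in $i$ and $m$, with $3i+2$ counters including $\mathsf z,\mathsf b,\mathsf c,\mathsf d$, with the following property. The valuations with $\mathsf z=0$ that are reachable in the final state are exactly those with $\mathsf b=B$, $\mathsf c>0$, $\mathsf d=B\cdot\mathsf c$ and all other counters zero.*

The final state is the end of Lasota's program and has no outgoing transition. Add to it two loops that decrement $\mathsf c$ and $\mathsf d$. Call a computation *successful* if it ends in the final state with all counters other than $\mathsf b$ at zero. Successful computations exist, and all of them end with $\mathsf b=B$.

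**Theorem 4** *For all $i,m\ge1$ there is a rigid simple 2-star grammar, with $3i+3$ valency names and size polynomial in $i$ and $m$, for which every learner of the rigid separated grammars needs more than $4A_i(m)$ structures. No such learner has a primitive recursive bound on its cost.*

*Proof* Use the states of the system as local names, with $S$ initial and $f$ final. Use its counters as valency names. A transition $\tau$ from $p$ to $q$ becomes a word with the entry $\tau\mapsto p\langle q\rangle^P$. Here $P$ is $\nearrow\!\mathsf x$ if $\tau$ increments $\mathsf x$, is $\searrow\!\mathsf x$ if $\tau$ decrements $\mathsf x$, and is empty otherwise.

With new local names $a,e$ and a new valency name $\mathsf s$, complete the grammar $G$ by
$$r\mapsto f\langle a^*e\,a^*\rangle^{\nearrow\mathsf s},\qquad a\mapsto a\langle\,\rangle^{\searrow\mathsf b},\qquad e\mapsto e\langle\,\rangle^{\searrow\mathsf s}.$$
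This grammar is rigid and simple 2-star. If potentials are ignored, its sentences are
$$\tau_1\cdots\tau_\ell\;r\;a^j\,e\,a^{j'},$$
where $\tau_1\cdots\tau_\ell$ is a path from $S$ to $f$. The potentials are balanced iff this path is a successful computation and $j+j'=B$. So $\Delta(G)$ is partitioned into nonempty sets $\Delta_0,\dots,\Delta_B$ according to the value of $j$.

For $0\le j\le B$, let
$$\beta_j=(e^*a)^j\,(a\,e^*)^{B-j}.$$
This list has $B$ letters $a$. It has an $e^*$ in each of the $B+1$ gaps around them, except the gap that has exactly $j$ letters $a$ on its left. Let $H_j$ be $G$ with $\beta_j$ in place of $a^*ea^*$. It is rigid and separated.

In $H_j$ the valency $\mathsf s$ forces exactly one $e$ in each sentence. Hence $\Delta(H_j)=\Delta(G)\setminus\Delta_j$. By Lemma 2, a characteristic set for $G$ meets all $B+1$ sets $\Delta_j$. Taking $i=m$ gives the last assertion. □

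**Example 2** The same target is easy for $\mathbf{TGE}^{(2)}$. One structure with $2\le j\le B-2$ yields the entries of $r$, $a$ and $e$, and one structure for each usable transition yields the rest. So a linear number of examples suffices when $K=2$ is given. The blow-up comes entirely from having to exclude the larger values of $K$.

## 4 Inference algorithms

### 4.1 Long runs and known K

A *run* of a vicinity is a maximal block of equal symbols in its argument list. For $K\ge1$, a run is *$K$-long* if its symbol is a local name and its length is at least $K$. We write $v\approx_Kv'$ if $v$ and $v'$ become equal when every $K$-long run is cut to length $K$.

Let $g_K(v)$ be obtained from $v$ by replacing each $K$-long run $x\cdots x$ with $x^*$. The instances of $g_K(v)$ include the whole $\approx_K$-class of $v$. On a sample $\Sigma$, the algorithm $\mathbf{TGE}^{(K)}$ returns $\{g_K(v):v\in V(\Sigma)\}$.

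**Lemma 5** *Let $t$ be a $K$-bounded entry and let $v\in I(t)$.*

1. *If $v'\approx_Kv$, then $v'\in I(t)$.*
2. *If $t$ is also separated, then $I(g_K(v))\subseteq I(t)$.*

*Proof* Fix a match of $v$ with $t$, and consider a $K$-long run of a name $x$. The unstarred symbols matched inside this run are consecutive once the starred symbols of $t$ are erased. There are thus fewer than $K$ of them, and some letter of the run is matched by an $x^*$. By changing the numbers of letters given to the stars, we can give the run any length that is at least $K$. Different runs can be changed independently, which proves (1).

Suppose that some letter of the run is matched by an unstarred $x$. Then two adjacent letters are matched by an $x$ and an $x^*$, and only starred symbols lie between these in $t$. So if $t$ is separated, the whole run is matched by stars. It can then be given any length, including zero, which proves (2). □

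**Lemma 6** *If $G$ has size $n$, then $I(G)$ meets at most $(K+1)^n$ classes of $\approx_K$. Each of these classes contains an element of $I(G)$ of size at most $nK$.*

*Proof* In an instance of $t$, replace each use of a star more than $K$ times by a use exactly $K$ times. This preserves the class and gives size at most $|t|K$. At most $(K+1)^{|t|-1}$ instances of $t$ remain, and the sum of these numbers over $G$ is at most $(K+1)^n$. □

**Definition 4** (Reduced grammar) A projective grammar $G$ is *reduced* if $V(G)=I(G)$, no entry contains $x^*x^*$, and $I(t)\not\subseteq I(t')$ for distinct entries $t,t'$.

Every projective grammar can be reduced by deleting entries and starred symbols, without changing its DS-language. As for context-free grammars, call a head *productive* if it heads some finite subtree. Delete the unproductive starred arguments and the entries that have an unproductive unstarred argument. Then delete the entries whose head cannot be reached from $S$. Every remaining instance can be completed to a DS. Finally delete repeated stars and, one at a time, subsumed entries.

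The *$K$-rank* of a vicinity is the pair (number of runs, number of $K$-long runs), ordered lexicographically. A *$K$-witness* of $t$ is an instance that uses every star at least $K$ times. We write $t[j]$ for the instance that uses every star exactly $j$ times.

**Lemma 7** *Let $G$ be reduced, separated and $K$-bounded, and let $t\in G$. The $K$-witnesses of $t$ are exactly its instances of maximal $K$-rank. Each $K$-witness $v$ of $t$ satisfies $g_K(v)=t$ and is an instance of no other entry of $G$.*

*Proof* Cut the arguments of $t$ into maximal blocks with the same name. Each block is a single starred symbol or has no star. An instance that uses every star has one run for each block, and every other instance has fewer runs. In the first case, the $K$-long runs are those of the stars used at least $K$ times, because unstarred local blocks are shorter than $K$. This gives the claim on ranks and the equality $g_K(v)=t$.

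If also $v\in I(t')$ with $t'\in G$, then Lemma 5(2) gives $I(t)\subseteq I(t')$. Hence $t'=t$. □

**Theorem 5** *For a simple $K$-star grammar of size $n$, the algorithm $\mathbf{TGE}^{(K)}$ has a characteristic set of at most $(K+1)^n$ structures. If the grammar is projective, one structure for each entry suffices.*

*Proof* By Lemma 5(2), every output $H$ on a sample of $\Delta(G)$ satisfies $I(H)\subseteq I(G)$. If the sample contains a vicinity from each $\approx_K$-class that meets $V(G)$, then also $V(G)\subseteq I(H)$. Lemma 1 then gives $H\equiv_sG$, and Lemma 6 counts the classes.

If $G$ is projective, reduce it, and take for each entry $t$ a structure containing $t[K]$. By Lemma 7 the output contains $G$. □

### 4.2 Projective grammars when K is unknown

The next algorithm is given $k$ but not $K$. It chooses the largest threshold at which a greedy version of $\mathbf{TGE}$ fits the sample with $k$ types per word.

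**Fig. 1** Inference with an adaptive threshold

> **Input:** a sample $\Sigma$.
>
> Let $\ell$ be the greatest length of a run of a local name in $V(\Sigma)$, or 0 if there is none.
>
> **For** $K=\ell+1$ **down to** $1$:
>
> 1. Set $H:=\emptyset$ and list $V(\Sigma)$ by decreasing $K$-rank.
> 2. For each $v$ in the list, if $v\notin I(H)$, add $g_K(v)$ to $H$.
> 3. If $H$ is $k$-valued, **return** $H$.
>
> If no round succeeds, return $V(\Sigma)$.

**Example 3** Let $k=1$, and let a verb be observed with the dependents $aabbb$ and $aabbbb$. The round $K=5$ gives it two types and fails. The round $K=4$ treats $aabbbb$ first and produces $aab^*$, which also covers $aabbb$. On the same data, $\mathbf{TGE}^{(2)}$ produces $a^*b^*$.

**Theorem 6** *The algorithm of Fig. 1 runs in time polynomial in the size of the sample, uniformly in $k$. It learns the projective separated $k$-valued grammars, and $k+1$ structures for each entry of the target suffice.*

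*Proof* There are $\ell+1$ rounds, each with quadratically many regular expression membership tests. This gives the time bound.

Reduce the target $G$, and let $K_0$ be one more than the largest width of its entries. Suppose that $V(\Sigma)$ contains $t[K_0],\dots,t[K_0+k]$ for every $t\in G$. We show that the output is exactly $G$, which also proves stabilization.

First, $\ell+1\ge K_0$. Indeed, an entry $t$ of maximal width either has a star, and then $t[K_0]$ has a $K_0$-long run, or has none, and then $t$ itself is in $V(\Sigma)$. Now consider a round $K\ge K_0$.

*Case 1: every entry of $G$ has a $K$-witness in $V(\Sigma)$.* We check along the list that $H\subseteq G$, and that $t\in H$ once the first instance of $t$ has been treated. By Lemma 7 that first instance $v$ is a $K$-witness of $t$. No other entry of $G$ covers it, and $g_K(v)=t$. So $t$ is added unless it is already present, and later instances of $t$ add nothing. The round ends with $H=G$ and returns it.

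*Case 2: some $t\in G$ has no $K$-witness in $V(\Sigma)$.* Let $K_0\le j\le K_0+k$. At the end of the round, $t[j]$ is an instance of some $g_K(v)\in H$. Choose $t'\in G$ with $v\in I(t')$. By Lemma 5(2), $t[j]\in I(t')$. Since $t[j]$ is a $K_0$-witness of $t$, Lemma 7 gives $t'=t$.

An instance of $g_K(v)$ has no more runs than $v$, while $t[j]$ has the most runs possible in $I(t)$. So $v$ uses every star of $t$, and the match of $t[j]$ with $g_K(v)$ proceeds run by run. As $v$ is not a $K$-witness, some star of $t$ gives a run of $v$ that is shorter than $K$. This run stays unstarred in $g_K(v)$, so its length is $j$.

Thus no entry of $H$ covers $t[j]$ for two of the values of $j$. The word of $t$ has at least $k+1$ entries in $H$, and the round fails.

Case 1 holds at $K=K_0$. The algorithm therefore stops at some $K\ge K_0$ and returns $G$. □

The number $k+1$ cannot be lowered. Take $a\mapsto a\langle\,\rangle$ and any number of words of type $S\langle a^*\rangle$. If a sample has at most $k$ structures for one of these words, the type of that word can be replaced by its observed vicinities. By Lemma 2, such a sample is not characteristic.

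### 4.3 The remaining classes

For the other upper bounds we use a general learner, which is not efficient. It relies on the decidability of reachability in pushdown vector addition systems.

**Fact 2** (Guttenberg et al. 2026) *Given a context-free grammar whose terminals increment or decrement finitely many counters, it is decidable whether it generates a word that leads from zero to zero without making a counter negative.*

**Lemma 8** *It is decidable whether $\Delta(G)\subseteq\Delta(H)$, and whether $V(G)$ meets a given class of $\approx_K$.*

*Proof* By Lemma 1, both questions come down to whether $V(G)$ meets a set $X$ of vicinities whose argument lists form a regular language for each word, head and potential.

Ignore the rule $\mathbf D$. The trees of $G$ with a marked node in $X$ are the derivation trees of a context-free grammar with regular right-hand sides. Its nonterminals are the heads, with one bit that tells whether the subtree contains the mark. Let this grammar output the potential of each word in place of the word. Then $V(G)$ meets $X$ iff some output is balanced. This is an instance of Fact 2, with one counter for each pair of dual valencies. □

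For projective grammars this is only an emptiness test for a context-free grammar. The next notion is the characteristic sample of Angluin (1982), which we rename to avoid confusion.

**Definition 5** (Basis) A finite set $T\subseteq\Delta(G)$ is a *basis* of $G$ in a class if every $H$ of the class with $T\subseteq\Delta(H)$ satisfies $\Delta(G)\subseteq\Delta(H)$.

**Lemma 9** *Consider a decidable class of CDG that is closed under deleting entries and starred symbols, and in which every grammar has a basis. Some algorithm learns this class and has every basis as a characteristic set.*

*Proof* On a sample $\Sigma$, call a grammar of the class a *candidate* if it generates $\Sigma$, uses only symbols of $V(\Sigma)$, and has size at most $\sum_{v\in V(\Sigma)}|v|$. There are finitely many candidates. Fix an enumeration of all CDG. Return the first candidate whose DS-language is included in that of every candidate, or $V(\Sigma)$ if there is none. Lemma 8 makes this effective.

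Let $T\subseteq\Sigma\subseteq\Delta(G)$, where $T$ is a basis. Every candidate generates all of $\Delta(G)$. Match each element of $V(\Sigma)$ with an entry of $G$, and delete from $G$ the entries and starred symbols that these matches do not use. The result is a candidate whose DS-language is included in $\Delta(G)$.

So the algorithm returns the first candidate that is strongly equivalent to $G$. Along a training sequence the set of such candidates only grows, and its first element stabilizes. □

It remains to find bases. For $K\ge1$, let $R_K$ contain one smallest element of $V(G)$ from each $\approx_K$-class that meets $V(G)$. Define
$$N_0=1,\qquad N_{i+1}=\max\big(\{N_i\}\cup\{|v|:v\in R_{N_i}\}\big).$$

**Lemma 10** *We have $V(G)\subseteq I(H)$ in each of the following cases:*

1. *$H$ is $K$-bounded and $R_K\subseteq I(H)$;*
2. *$H$ is $k$-valued and $R_{N_0}\cup\dots\cup R_{N_k}\subseteq I(H)$.*

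*Proof* The first case follows from Lemma 5(1). For the second, fix a word $w$. The $k+1$ intervals $[N_i,N_{i+1})$ with $0\le i\le k$ are disjoint. So one of them, say the $i$-th, contains the width of no entry of $w$ in $H$.

Let $v'\in V(G)$ be a vicinity of $w$. Take $v\in R_{N_i}$ with $v\approx_{N_i}v'$, and $t\in H$ with $v\in I(t)$. The width of $t$ is less than $|v|\le N_{i+1}$, and hence less than $N_i$. By Lemma 5(1), $v'\in I(t)$. □

**Theorem 7** *The $K$-bounded grammars are learnable with cost at most $(K+1)^n$. The $k$-valued grammars are learnable with a computable bound on the cost. The projective $k$-valued grammars are learnable with cost at most $(k+1)(n^k+1)^n$.*

*Proof* Choose one structure of $\Delta(G)$ for each vicinity named in Lemma 10. By Lemma 1 these structures form a basis, and Lemma 9 applies. By Lemma 6 the basis has at most $(K+1)^n$ elements in the first case, and at most $(k+1)(N_k+1)^n$ in the second.

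The number $N_k$ is computable from $G$. Indeed, Lemma 6 lists the classes that can meet $V(G)$, and Lemma 8 decides which of them do. Lemma 8 also decides membership in $V(G)$, since a vicinity $v$ is alone in its $\approx_{|v|}$-class. Smallest representatives can thus be found by search. Up to renaming there are finitely many grammars of size at most $n$, so the bound is computable from $n$.

If $G$ is projective, we may take it reduced, so that $V(G)=I(G)$. Lemma 6 then gives $N_{i+1}\le nN_i$, whence $N_k\le n^k$. □

*Proof of Theorem 1* Lower bounds pass to larger classes, and upper bounds to smaller ones.

In the projective column, the first two rows follow from Theorems 5 and 6 and the remark after Lemma 2. For the first row we also use the convergence of $\mathbf{TGE}^{(K)}$ (BF, Corollary 2). The last two rows follow from Theorems 2 and 7.

In the other column, the first and third rows follow from Theorems 3 and 7. The second and fourth follow from Theorems 4 and 7. □

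## 5 Conclusion

When the number of types per word is bounded, the two clauses of the simple $K$-star condition control the amount of data in different situations. Separation makes projective grammars cheap to learn, and the threshold $K$ can then be found from the treebank in polynomial time. With discontinuous dependencies, valencies can force long runs that are constrained jointly, as in Theorem 4. A threshold given in advance then lowers the number of examples from non-primitive recursive to exponential.

Two questions remain open. For projective $k$-valued grammars with neither clause, our bounds differ by a factor $\log n$ in the exponent. Also, Theorem 2 uses two types for one word, and we do not know whether polynomially many structures suffice for all rigid projective grammars.
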